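# The Exact Step-Size Threshold of Complex Momentum in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with complex momentum is known to converge on bilinear zero-sum games for two momentum values found by grid search. We determine its convergence threshold for every complex step size and momentum. We do so first for bilinear games, and then globally for all Lipschitz games with a weak Minty solution. This class includes convex-concave games with an equilibrium and many nonconvex ones. Below an explicit threshold, the squared gradients are summable from every initialization. Above it, the method fails on a two-player zero-sum game. The formula follows from an exact criterion for momentum with any number of linked buffers.

## 1 Introduction

Many learning problems involve several players, each following the gradient of its own loss. Their joint dynamics can rotate around an equilibrium, and simultaneous updates with real momentum then fail even on $\min_x\max_y xy$ [3].

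Lorraine, Acuna, Vicol and Duvenaud [1] proposed making the momentum coefficient complex. Their convergence result [1, Corollary 1] supplies parameters that work on bilinear zero-sum games at the phases $\pi/16$ and $15\pi/16$. They observed numerically that other non-real phases also work, and they left the analysis of more general linked buffers open.

We want to know exactly which parameters converge, including on nonlinear games and far from a solution. Eigenvalues cannot settle this. A trajectory that drifts slowly around the solution while oscillating quickly can persist at step sizes for which every admissible eigenvalue is stable. We identify all such obstructions and prove convergence when they are absent.

### Contributions

- We characterize all complex parameters that converge on a given bilinear game (Theorem 1). Every non-real phase can be used.
- We give the exact global threshold of complex momentum on Lipschitz games with a weak Minty solution, with dimension-free rates (Theorem 2).
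- We give an exact criterion for recurrently linked momentum with any number of buffers and no small-step assumption (Theorem 3).
- We show that for real step sizes the global threshold is strictly below the eigenvalue threshold, and that a complex step size can close the gap (Corollaries 1 and 2).

## 2 Background

### 2.1 Game Classes

Let $\omega\in\mathbb R^d$ collect the players' parameters, and let $g(\omega)$ collect each player's gradient with respect to its own parameters. For a zero-sum game $\min_x\max_y f(x,y)$ we have $g=(\nabla_xf,-\nabla_yf)$. A point is *stationary* if $g$ vanishes there.

For $L>0$ and $\rho\ge0$, let $\mathcal G(L,\rho)$ be the games, in any finite dimension, for which $g$ is $L$-Lipschitz and some stationary point $\omega^*$ satisfies the *weak Minty condition* [6]:

$$\langle g(\omega),\omega-\omega^*\rangle\ge-\rho\|g(\omega)\|^2\qquad\text{for all }\omega.\tag{1}$$

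Monotone games, including bilinear and convex-concave ones, satisfy (1) with $\rho=0$ at every stationary point.

Write $g^j=g(\omega^j)$. Simultaneous complex momentum, with $\alpha,\beta\in\mathbb C$ and buffer $\mu^j\in\mathbb C^d$, is

$$\mu^{j+1}=\beta\mu^j-g^j,\qquad \omega^{j+1}=\omega^j+\Re(\alpha\mu^{j+1}).\tag{CM}$$

### 2.2 Limitations of Existing Guarantees

**Complex momentum:** To our knowledge, the bilinear result of [1], restated in [2], is the strongest available global guarantee for (CM). For nonlinear games, [1] gives a local eigenvalue test.

**Negative momentum:** Shugart, Wang and Altschuler [5] prove an $O(1/N)$ bound on the mean squared gradient in convex-concave games. They use alternating updates and a particular parameter choice.

**Weak Minty games:** Bi [9] shows that a suitably tuned optimistic gradient method handles every $\rho L<1$. This settles which classes that method can solve, but it does not identify all the parameters that solve a given class.

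### 2.3 Arriving at the Threshold

Summing (1) and the Lipschitz inequalities along a trajectory constrains how the gradient energy is spread over frequencies. If no distribution satisfies the constraints, we show that the total energy is finite. If one does, we turn it into a cycle.

The main difficulty is finding a game that has this cycle and satisfies (1) everywhere. We add a very slow rotation, which moves the cycle far from the solution. There, enforcing (1) costs an arbitrarily small increase in the Lipschitz constant.

## 3 Convergence of Complex Momentum

All proofs are in Appendix A. Put

$$a=\Re\beta,\quad b=\Im\beta,\quad q=|\beta|^2,\quad c_0=\Re\alpha,\quad c_1=\Re(\alpha\bar\beta).$$

Our thresholds involve three polynomials on $[-1,1]$:

$$\begin{aligned}
Q(t)&=((1+q)t-2a)^2+(1-q)^2(1-t^2),\\
D(t)&=c_0^2+c_1^2-2c_0c_1t,\\
U_\rho(t)&=(c_1+qc_0)t-\tfrac12\big[c_0(1+2a-q)+c_1(2a+q-1)\big]-\rho Q(t).
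\end{aligned}$$

Call $(\alpha,\beta)$ *admissible* if

$$|\beta|<1,\qquad \Re\frac{\alpha}{1-\beta}>0,\qquad \rho_{\max}:=-\frac12\Re\frac{\alpha(1+\beta)}{(1-\beta)^2}>0.$$

In that case the affine function $U_0$ has a root $t_0\in(-1,1)$, and $Q,D>0$ on $[-1,1]$. Define

$$L_{\rm bil}^2=\frac{2(1-t_0)Q(t_0)}{D(t_0)}.$$

### 3.1 Dynamics in Bilinear Games

**Theorem 1 (Bilinear threshold).** *Let $f(x,y)=x^\top My$ with $M\ne0$. Then (CM) converges from every initial state to a stationary point with zero buffer if and only if one of $(\pm\alpha,\beta)$ is admissible and $\|M\|_2<L_{\rm bil}$.*

Changing the sign of $\alpha$ does not change $L_{\rm bil}$. The inadmissible sign diverges on $g(\omega)=\lambda\omega$ for small $\lambda>0$. So only admissible parameters can converge throughout $\mathcal G(L,\rho)$.

### 3.2 Dynamics in Nonlinear Games

For $0\le\rho<\rho_{\max}$, define

$$L_\rho^2=\min_{t\in[-1,1]:\ U_\rho(t)\le0}\ \frac{2(1-t)\,Q(t)\,U_\rho(1)}{U_\rho(1)D(t)-U_\rho(t)D(1)}.\tag{2}$$

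This number is positive. For $\rho\ge\rho_{\max}$, set $L_\rho=0$.

**Theorem 2 (Global threshold).** *Let $(\alpha,\beta)$ be admissible.*

*(a) Suppose $L<L_\rho$. There is a constant $C=C(\alpha,\beta,L,\rho)$ such that, for every game in $\mathcal G(L,\rho)$ and every initial state,*

$$\sup_j\|\omega^j-\omega^*\|^2+\sum_{j\ge0}\big(\|g^j\|^2+\|\mu^j\|^2\big)\le C\big(\|\omega^0-\omega^*\|^2+\|\mu^0\|^2\big).\tag{3}$$

*Hence $g^j\to0$ and $\frac1N\sum_{j<N}\|g^j\|^2=O(1/N)$. If every stationary point satisfies (1), then $\omega^j$ converges to one of them. If in addition $\|g(\omega)\|$ is at least a positive constant times the distance to the stationary set, the convergence is linear.*

*(b) Suppose $L>L_\rho$. Then $\mathcal G(L,\rho)$ contains a two-player zero-sum game with a unique stationary point on which (CM) has a bounded trajectory with $\mu^0=0$ and $\|g^j\|\to1$.*

For $\rho=0$, formula (2) simplifies to

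$$L_0=L_{\rm bil}\min_{-1\le t\le t_0}\sqrt{Q(t)/Q(t_0)}.\tag{4}$$

To compare with local analysis, call an eigenvalue $\lambda$ of $\nabla g$ *stable* if the corresponding block of the linearized update has spectral radius below one.

**Corollary 1 (Real step sizes).** *Let $\alpha>0$ and $\Delta=(3-a)b^2-(1+a)(1-a)^2$. Admissibility is equivalent to $|\beta|<1$ and $\Delta>0$. At every non-real phase, it holds for $|\beta|<1$ close enough to one. For admissible parameters,*

$$\alpha L_0=\sqrt{\frac{\Delta}{1+a}}\times\begin{cases}(1-|\beta|^2)/|\beta|,&a(1+q)\ge-2q,\\ |1+\beta|^2/|b|,&\text{otherwise.}\end{cases}$$

*Moreover, there is $L>L_0$ such that every $\lambda\neq0$ with $\Re\lambda\ge0$ and $|\lambda|\le L$ is stable.*

**Corollary 2 (Complex step sizes).**

*(i) Given any non-real phase and any $L,\rho$ with $\rho L<1$, we can choose $|\beta|$ and $\alpha\in\mathbb C$ so that the pair is admissible and $L<L_\rho$.*

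*(ii) For every non-real $\beta$ with $|\beta|<1$ and $\Re\beta>0$, there is an admissible pair $(\alpha,\beta)$ with $L_0=L_{\rm bil}$.*

**What does this add?** Corollary 1 extends [1, Corollary 1] from two phases to all non-real phases, from bilinear games to $\mathcal G(L,0)$, and from sufficient step sizes to the sharp one. In Corollary 2(ii), bilinear games are the worst case, so the threshold is also exact for convex-concave and monotone games.

### 3.3 What about More Buffers?

Consider $m$ real buffers, mixed by $\mathbf B\in\mathbb R^{m\times m}$, with weights $\mathbf a,\mathbf b\in\mathbb R^m$:

$$\mu^{j+1}=\mathbf B\mu^j-\mathbf b\,g^j,\qquad\omega^{j+1}=\omega^j+\mathbf a^\top\mu^{j+1}.\tag{LM}$$

This includes (CM), optimistic gradient, and the recurrently linked momentum of [1]. Set

$$h_k=\mathbf a^\top\mathbf B^k\mathbf b,\qquad H(z)=\sum_{k\ge0}h_kz^{-k},\qquad\gamma=H(1).$$

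We assume that $\mathbf B$ has spectral radius below one and that the effective step size $\gamma$ is positive. On the unit circle $\mathbb T$, define

$$A(z)=\Re\frac{H(z)}{z-1},\qquad K_k(z)=|1+z+\dots+z^{k-1}|^2,\qquad S_k=K_k\big(|z-1|^2-L^2|H|^2\big).$$

The function $A$ extends continuously to $z=1$. A *certificate* for $(L,\rho)$ consists of finitely many weights $w_1,\dots,w_{\bar k}\ge0$ and a margin $\delta>0$ such that

$$A-\rho+\sum_kw_kS_k\ge\delta\quad\text{on }\mathbb T.\tag{5}$$

**Theorem 3 (Exact criterion for linked momentum).**

*(a) If $(L,\rho)$ has a certificate, the conclusions of Theorem 2(a) hold for (LM). More precisely,*

$$\sum_j\|g^j\|^2\le\frac{\|\omega^0-\omega^*\|^2}{\gamma\delta}+C\big(\|g^0\|^2+\|\mu^0\|^2\big).\tag{6}$$

*The constants depend only on the method, $L$, $\rho$ and the certificate.*

*(b) If $(L,\rho)$ has no certificate, then for every $L'>L$ some two-player zero-sum game in $\mathcal G(L',\rho)$, with a unique stationary point, has a bounded trajectory with $\|g^j\|\to1$. If $h_0\ne0$, we can take $\mu^0=0$.*

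### 3.4 Scope and Limitations

Our results concern simultaneous, unconstrained updates with exact gradients. Theorem 2 does not decide the boundary case $L=L_\rho$. When $L_0<L_{\rm bil}$, it places the threshold for the smaller class of convex-concave games in $[L_0,L_{\rm bil}]$ without determining it.

The order $O(1/N)$ and the range $\rho L<1$ are already attained by another method [9]. Our contribution is their extension to complex momentum and the exact description of the parameters that work.

## 4 Examples

### 4.1 Previously Used Momentum Values

The table evaluates our formulas for real $\alpha$. The first two rows are the values in the proof of [1, Corollary 1]. The third is the value used for the Dirac-GAN in [1].

| $\beta$ | $\alpha L$ certified in [1], bilinear | $\alpha L_{\rm bil}$ | $\alpha L_0$ |
|---|---|---|---|
| $0.9\exp(i\pi/16)$ | $0.025$ | $0.0307$ | $0.0305$ |
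| $0.986\exp(15i\pi/16)$ | $0.75$ | $0.808$ | $0.0216$ |
| $0.9\exp(i\pi/8)$ | none | $0.0722$ | $0.0707$ |

**Takeaway:** The two small phases keep almost their whole bilinear range on nonlinear games. For the phase near $\pi$, the bilinear range overstates the globally safe step size by a factor of about 37.

### 4.2 Optimistic Gradient

The proof of Theorem 2 also covers the update

$$\omega^{j+1}=\omega^j-\gamma g^j-c_1(g^j-g^{j-1}).$$

For $\rho<c_1<1/L$, its exact threshold for $\gamma$ on $\mathcal G(L,\rho)$ is

$$\gamma_*=\frac{2(c_1-\rho)(1-L^2c_1^2)}{1+L^2c_1^2-2\rho L^2c_1}.\tag{7}$$

**Takeaway:** The step size used in [9] is $(c_1-\rho)(1-Lc_1)/(1+Lc_1)$. The threshold (7) is always more than twice as large.

## 5 Related Work

**Bilinear games:** Gidel et al. [3] analyze real momentum, and Zhang and Yu [4] obtain exact stability conditions for several gradient methods. Theorem 1 follows this line and uses a standard root-crossing argument.

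**Weak Minty games:** Condition (1) was introduced in [6], and Böhm [7] studied optimistic gradient under it. The range $\rho L<1$ was reached with inner loops in [8] and with optimistic gradient in [9].

**Frequency-domain analysis:** Inequality (5) is an integral quadratic constraint certificate, and our damping argument adapts the homotopy idea of Megretski and Rantzer [10]. Such tools were brought to optimization in [11] and to strongly monotone games in [12, 13]. The substitution $\omega\mapsto\omega+\rho g(\omega)$ behind our damping is familiar from comonotone operators [14].

**Cycles and exactness:** The closest precedent for Theorem 3(b) is Kharitenko and Scherer [15]. They use duality to build destabilizing slope-restricted nonlinearities in higher dimension. For heavy-ball minimization, roots-of-unity cycles appear in [16], and measure criteria and lag-one certificates appear in [17]. We follow this duality strategy. The additional steps here enforce (1) and zero-sum structure with arbitrarily small loss, and solve the criterion for (CM).

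**Extension theorems:** We use Wells's theorem [18]. Encoding a Lipschitz map as normal derivatives along a subspace is an idea from Azagra, Le Gruyer and Mudarra [19].

## 6 Conclusion

We determined the step-size threshold of complex momentum on bilinear games and on Lipschitz games with a weak Minty solution. Every non-real phase supports global convergence, though the safe step size can be much smaller than eigenvalue analysis suggests. The same criterion applies to any finite system of stable linked buffers with a positive effective step size.

## Appendix A. Supporting Results

### A.1 Basic Identities

Let $r_k=\sum_{i\ge k}h_i$. Then $H(z)=\gamma-(z-1)\sum_{k\ge1}r_kz^{-k}$. Since $\Re\frac1{z-1}=-\frac12$ on $\mathbb T\setminus\{1\}$,

$$A(z)=-\frac\gamma2-\Re\sum_{k\ge1}r_kz^{-k}.\tag{8}$$

Thus $A$ is continuous, its mean on $\mathbb T$ is $-\gamma/2<0$, and $A(1)=-\sum_k(k+\frac12)h_k$.

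For (CM) with $|\beta|<1$, the buffers are $\Re\mu$ and $\Im\mu$, and $h_k=\Re(\alpha\beta^k)$. Therefore

$$H(z)=\frac{z(c_0z-c_1)}{z^2-2az+q},\qquad\gamma=\Re\frac\alpha{1-\beta}=\frac{c_0-c_1}{|1-\beta|^2},\qquad A(1)=\rho_{\max}.\tag{9}$$

For $z\in\mathbb T$ and $t=\Re z$, we have $D(t)=|c_0z-c_1|^2$ and $Q(t)=|z-2a+q\bar z|^2>0$. Expanding with $\Re z^2=2t^2-1$ gives

$$\Re\big[(z-1)(c_0\bar z-c_1)(z-2a+q\bar z)\big]=2(1-t)U_0(t).$$

Consequently,

$$A-\rho=U_\rho/Q,\qquad|H|^2=D/Q,\qquad|z-1|^2=2(1-t).\tag{10}$$

Suppose the parameters are admissible. Then $U_0(1)>0$, while $U_0$ is negative somewhere because $A$ has negative mean. So $U_0$ is increasing and has a root $t_0\in(-1,1)$. Also,

$$0>A(-1)=-\frac{c_0+c_1}{2|1+\beta|^2}.$$

Together with $\gamma>0$, this gives $h_0=c_0>|c_1|$, and hence $D>0$ on $[-1,1]$.

### A.2 Theorem 1 Proof

The singular value decomposition splits the game into the kernel of $g$ and planes on which $g$ has eigenvalues $\pm i\sigma$, where $\sigma>0$ is a singular value of $M$. On the kernel, the method converges whenever $|\beta|<1$. The block of the update for an eigenvalue $\lambda$ has characteristic polynomial

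$$P_\lambda(z)=(z-1)(z^2-2az+q)+\lambda z(c_0z-c_1),$$

as in [1, Appendix A.2]. The roots for $\pm i\sigma$ are conjugate, so convergence is equivalent to stability of each $i\sigma$.

The roots have product $q$, and $P_\lambda(1)=\lambda(c_0-c_1)$. Stability thus requires $|\beta|<1$ and $\gamma\neq0$. Replacing $(\alpha,\lambda)$ by $(-\alpha,-\lambda)$ preserves $P_\lambda$, so assume $\gamma>0$.

If $\lambda\ne0$ and $z\in\mathbb T$ is a root, then $z\ne1$ and $H(z)/(z-1)=-1/\lambda$. Hence

$$A(z)=-\Re(1/\lambda),\qquad|\lambda|^2=2(1-t)Q(t)/D(t).\tag{11}$$

For $\lambda=i\sigma$ this forces $U_0(t)=0$. Since $U_0$ is affine and nonzero, at most one $\sigma>0$ gives a root on $\mathbb T$. Stability can change only at that value. Large $\sigma$ is unstable, because a coefficient of the monic polynomial $P_{i\sigma}$ tends to infinity.

For small $|\lambda|$, two roots are near $\beta$ and $\bar\beta$. The third is $1-\gamma\lambda+O(|\lambda|^2)$. There are two cases.

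- If $A(1)>0$, move $\lambda$ along the quarter circle from a small $\sigma$ to $i\sigma$. The third root starts inside the unit disk and cannot reach $\mathbb T$, by (11). So $i\sigma$ is stable for small $\sigma$, and therefore exactly for $\sigma<L_{\rm bil}$.
- If $A(1)\le0$, then $A<0$ at all points of $\mathbb T\setminus\{1\}$ near $1$. When $A(1)=0$, this follows because $U_0$ is affine and $A$ has negative mean. Move $\lambda$ along the quarter circle from $-\sigma$ to $i\sigma$. The third root starts outside the disk and cannot reach $\mathbb T$. So both small and large $\sigma$ are unstable, and therefore all are. ∎

### A.3 Theorem 3(a) Proof

Translate so that $\omega^*=0$.

**A certificate forces $\rho L<1$.** Since $S_k(1)<0$, we have $A(1)>\rho$. As $A$ has negative mean, $A(z)=\rho$ at some $z\ne1$. There, (5) gives $L|H(z)|<|z-1|$, so $\rho\le|H(z)/(z-1)|<1/L$.

**Damping within the class.** Parseval's identity needs square-summable gradients, so we first construct a way to switch the game off slowly. For $\tau\in(0,1]$, define $g_\tau$ by

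$$g_\tau(\omega)=\tau g(\xi),\qquad\text{where }\ \omega=\xi+\rho(1-\tau)g(\xi).$$

The map $\xi\mapsto\omega$ is a bijection because $\rho L<1$. We have $g_1=g$ and $g_\tau(0)=0$. The Lipschitz constant of $g_\tau$ is at most

$$\frac{\tau L}{1-\rho L(1-\tau)}\le\min\Big\{L,\frac{\tau L}{1-\rho L}\Big\}.$$

Condition (1) is preserved, since

$$\langle g_\tau(\omega),\omega\rangle+\rho\|g_\tau(\omega)\|^2=\tau\big(\langle g(\xi),\xi\rangle+\rho\|g(\xi)\|^2\big)\ge0.$$

For $\tau'\le\tau$, compare $\omega$ with the point $\xi+\rho(1-\tau')g(\xi)$, where $g_{\tau'}$ equals $\tau'g(\xi)$. This gives

$$\|g_{\tau'}(\omega)-g_\tau(\omega)\|\le(1+\rho L)(\tau-\tau')\|g(\xi)\|\le2(1-\tau'/\tau)\|g_\tau(\omega)\|.\tag{12}$$

Fix $n\ge\bar k$ and $\varepsilon\in(0,1)$. Run (LM) with

$$g^j=g_{\tau_j}(\omega^j),\qquad\tau_j=(1-\varepsilon)^{\max(j-n,0)}.$$

This run agrees with the original one through time $n$. Constants $C$ below do not depend on $n$ or $\varepsilon$. We have

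$$\|\omega^{j+1}\|\le\|\omega^0\|+C\|\mu^0\|+C\sum_{i\le j}\|g^i\|,\qquad\|g^i\|\le C\tau_i\|\omega^i\|.$$

Since $\sum_i\tau_i<\infty$, Gronwall's inequality shows that $\omega^j$ is bounded and $\sum_j\|g^j\|<\infty$.

Set $g^j=0$ for $j<0$, and write

$$\widehat g(z)=\sum_jg^jz^{-j},\qquad G^2=\sum_j\|g^j\|^2,\qquad E^2=\|g^0\|^2+\|\mu^0\|^2.$$

Integrals in this subsection use normalized arc length on $\mathbb T$.

**Summing the weak Minty inequalities.** Let $\zeta^j=\omega^j+\mathbf a^\top\mathbf B(I-\mathbf B)^{-1}\mu^j$. Direct substitution gives

$$\zeta^{j+1}=\zeta^j-\gamma g^j,\qquad\omega^j=\zeta^j+\sum_{k\ge1}r_kg^{j-k}-\mathbf a^\top(I-\mathbf B)^{-1}\mathbf B^{j+1}\mu^0.$$

Telescoping $\|\zeta^j\|^2$ gives $\sum_j\langle g^j,\zeta^j\rangle\le\|\zeta^0\|^2/(2\gamma)+\gamma G^2/2$. Summing (1), and using (8) and Parseval's identity, we obtain

$$\int(A-\rho)\|\widehat g\|^2\le\frac{\|\zeta^0\|^2}{2\gamma}+CEG.\tag{13}$$

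**Summing the Lipschitz inequalities.** Fix $k\le\bar k$. For $j\ge k$, (12) gives

$$\|g^j-g^{j-k}\|\le L\|\omega^j-\omega^{j-k}\|+2\bar k\varepsilon\|g^{j-k}\|.$$

For $0\le j<k$, induction using Lipschitz continuity gives $\|g^j\|\le CE$. Moreover,

$$\omega^{j+1}-\omega^j=-\sum_{i\ge0}h_ig^{j-i}+\mathbf a^\top\mathbf B^{j+1}\mu^0.$$

Taking $\ell^2$ norms in $j$ therefore yields

$$\Big(\int K_k|z-1|^2\|\widehat g\|^2\Big)^{1/2}\le L\Big(\int K_k|H|^2\|\widehat g\|^2\Big)^{1/2}+C(\varepsilon G+E).$$

The first term on the right is at most $CG$. Squaring gives

$$\int S_k\|\widehat g\|^2\le C(\varepsilon G^2+EG+E^2).\tag{14}$$

**Combining the bounds.** By (5), (13) and (14),

$$\delta G^2\le\frac{\|\zeta^0\|^2}{2\gamma}+C(\varepsilon G^2+EG+E^2).$$

Choose $\varepsilon$ with $C\varepsilon\le\delta/8$. Use $CEG\le\delta G^2/8+C'E^2$ and $\|\zeta^0\|^2\le\frac32\|\omega^0\|^2+C'E^2$. It follows that $G^2\le\|\omega^0\|^2/(\gamma\delta)+C''E^2$. Since $n$ was arbitrary, (6) holds for the original run.

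Return to that run, and put $V=\|\omega^0\|^2+\|\mu^0\|^2$. Stability of $\mathbf B$ and the bound $\|g^0\|\le L\|\omega^0\|$ give $\sum_j(\|g^j\|^2+\|\mu^j\|^2)\le CV$. By (1),

$$\|\zeta^{j+1}\|^2-\|\zeta^j\|^2\le(2\gamma\rho+\gamma^2)\|g^j\|^2+C\|g^j\|\|\mu^j\|.$$

Summing bounds $\|\zeta^j\|^2$, and hence $\|\omega^j\|^2$, by $CV$. This proves (3).

**Convergence of the iterates.** Suppose every stationary point satisfies (1). By (3), a subsequence of $(\omega^j,\mu^j)$ tends to some $(\bar\omega,0)$ with $g(\bar\omega)=0$. Apply (3) starting at these times, with $\omega^*=\bar\omega$. It gives $\omega^j\to\bar\omega$.

Under the additional lower bound on $\|g\|$, let $V_j=\operatorname{dist}(\omega^j,g^{-1}(0))^2+\|\mu^j\|^2$. Starting (3) at time $j$ with the nearest stationary point gives $\sum_{i\ge j}V_i\le CV_j$. These tail sums therefore contract by a factor $1-1/C$ at each step. The steps $\mathbf a^\top\mu^{j+1}$ then decay geometrically, so the convergence is linear. ∎

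### A.4 Building a Zero-Sum Game from Distant Points

We use two published results about a finite nonempty set $Z\subset\mathbb R^n$.

*Wells's theorem* ([18]; see [19, Theorem 1]). Suppose values $f_i$ and vectors $p_i$ at the points $\omega^i\in Z$ satisfy, for all $i,j$,

$$f_i\le f_j+\tfrac12\langle p_i+p_j,\omega^i-\omega^j\rangle+\tfrac L4\|\omega^i-\omega^j\|^2-\tfrac1{4L}\|p_i-p_j\|^2.$$

Then they are the values and gradients of a function on $\mathbb R^n$ with $L$-Lipschitz gradient.

*Regularized distance* [20, Chapter VI, Theorem 2]. There is a function $\varrho$, smooth off $Z$ and comparable to $\operatorname{dist}(\cdot,Z)$, with $\|\nabla\varrho\|\le C$ and $\|\nabla^2\varrho\|\le C/\varrho$. The constants depend only on $n$.

**Lemma 1.** *Fix $d$, $0<L_1<L'$, $\rho\ge0$ and a compact interval $\mathcal I\subset(-\infty,\rho)$. The following holds for all sufficiently large $R$. Suppose $\sigma\in\mathcal I$, and finitely many $u^j,v^j\in\mathbb R^d$ satisfy*

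$$\|u^j\|=R,\quad\|v^j\|=1,\quad\langle v^j,u^j\rangle=-\sigma,\quad\|v^i-v^j\|\le L_1\|u^i-u^j\|.$$

*Then some zero-sum game in $\mathcal G(L',\rho)$ on $\mathbb R^d\times\mathbb R^d$ has the origin as its only stationary point, and has joint gradient $(v^j,v^j)/\sqrt2$ at $\omega^j:=(u^j,u^j)/\sqrt2$.*

*Proof.* Fix $L_1<L_2<L_3<L'$. All implied constants are independent of $R$ and of the data. Let $Z=\{\omega^j\}$. Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$.

**Interpolation and localization.** Prescribe the value zero and the gradient $p_j=(v^j,-v^j)/\sqrt2$ at $\omega^j$. Every $p_i$ is orthogonal to every $\omega^j$, so Wells's condition reduces to the assumed Lipschitz bound. Let $f_0$ be an interpolant with $L_1$-Lipschitz gradient.

Where $\varrho\ge1$, we have $|f_0|\le C\varrho^2$ and $\|\nabla f_0\|\le C\varrho$. For $T\ge1$, the first two derivatives of $\theta(T^{-1}\log\varrho)$ vanish where $\varrho<1$. Elsewhere they are $O(1/(T\varrho))$ and $O(1/(T\varrho^2))$. Thus, for a large constant $T$,

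$$f_1=f_0\,\theta(T^{-1}\log\varrho)$$

has $L_2$-Lipschitz gradient. It equals $f_0$ near $Z$ and is supported within distance $O(1)$ of $Z$. In particular, $|f_1|\le C_1$ and $\|\nabla f_1\|\le C_1$ for a constant $C_1$.

**Coordinates adapted to (1).** For a zero-sum game, $\langle g(\omega),\omega\rangle=Xf(\omega)$, where

$$X=\langle x,\nabla_x\rangle-\langle y,\nabla_y\rangle.$$

For $x,y\ne0$, define

$$s(\omega)=\tfrac12\log\frac{\|x\|}{\|y\|},\qquad\Pi(\omega)=(e^{-s}x,e^sy).$$

Then $Xs=1$, $X\Pi=0$ and $\|\omega\|^2=\|\Pi(\omega)\|^2\cosh2s$.

The cone $\Sigma=\{s=0\}$ contains $Z$ and has normal $(x,-y)$. On $\Sigma$, the map $\Pi$ is the identity and its Jacobian annihilates the normal. So this Jacobian is an orthogonal projection. By homogeneity and compactness, there is $s_0\in(0,1]$ such that $\|\nabla\Pi\|^2\le L_3/L_2$ whenever $|s|\le s_0$.

**The game.** Choose $r>0$ with $3L'r<1$ and $\max\mathcal I<\rho(1-3L'r)^2$. Choose three smooth functions:

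- $\chi:\mathbb R\to[0,1]$, supported in $(-s_0,s_0)$ and equal to one near zero;
- $\kappa:\mathbb R\to\mathbb R$, with $\kappa(0)=0$, $0\le\kappa'\le1=\kappa'(0)$, and $\kappa'$ supported in $[-r,r]$;
- $\varphi=\theta(\varrho/r')$, with the constant $r'$ small enough that $\varphi$ is supported within distance $r$ of $Z$.

Fix $\Lambda>4(C_1+1)\sup|\chi'|$ with $\Lambda+\min\mathcal I>0$. Define

$$f=\chi(s)\Big[f_1(\Pi)-(\Lambda+\sigma)\,\varphi(\Pi)\,\frac{\kappa(Rs)}R\Big]+\frac{\Lambda}{2R^2}\big(\|x\|^2-\|y\|^2\big).$$

For large $R$, the first term is supported where $|s|\le s_0$ and $R/2\le\|\omega\|\le3R$. We extend it by zero. Then $f$ is $C^1$, and the origin is stationary.

**Lipschitz constant.** On that support, homogeneity gives $\nabla^2\Pi=O(1/R)$, $\nabla s=O(1/R)$ and $\nabla^2s=O(1/R^2)$. So the gradient of $\chi(s)f_1(\Pi)$ has local Lipschitz constant at most $L_3+O(1/R)$. The function $\chi(s)\varphi(\Pi)\kappa(Rs)$ has bounded second derivatives, and its coefficient is $O(1/R)$. The last term contributes $O(1/R^2)$. Hence $\nabla f$, and so $g$, is $L'$-Lipschitz for large $R$.

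**Prescribed gradients.** We have

$$Xf=\chi'(s)[\,\cdots]-(\Lambda+\sigma)\chi(s)\varphi(\Pi)\kappa'(Rs)+\Lambda\frac{\|\omega\|^2}{R^2},\tag{15}$$

where $[\,\cdots]$ is the bracket in the definition of $f$. On $\Sigma$ we have $f=f_1$, so the tangential part of $\nabla f(\omega^j)$ agrees with that of $p_j$. By (15), $Xf(\omega^j)=-\sigma=\langle v^j,u^j\rangle$, so the normal part agrees too.

**Condition (1).** First consider a point with $|s|\le r/R$ and $\varphi(\Pi)\ne0$. For large $R$,

$$\|\omega-\Pi(\omega)\|\le(e^{r/R}-1)(R+r)\le2r.$$

The point is thus within $3r$ of $Z$, so $\|g(\omega)\|\ge1-3L'r>0$. Also $\chi'(s)=0$. For large $R$, (15) gives

$$Xf\ge-\sigma-6\Lambda r/R\ge-\rho(1-3L'r)^2\ge-\rho\|g(\omega)\|^2.$$

At every other point, the middle term of (15) vanishes. The first term has magnitude at most $(C_1+1)\sup|\chi'|<\Lambda/4$, and it vanishes unless $\|\omega\|\ge R/2$. Hence $Xf>0$ at all such points other than the origin. This proves (1) and excludes further stationary points. ∎

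### A.5 Theorem 3(b) Proof

Suppose a bounded two-sided sequence satisfies

$$g^j=g(\omega^j),\qquad\omega^{j+1}-\omega^j=-\sum_{k\ge0}h_kg^{j-k}.\tag{16}$$

Then it is a trajectory of (LM), with buffers $\mu^j=-\sum_{k\ge0}\mathbf B^k\mathbf b\,g^{j-1-k}$. We first construct such a sequence with $\|g^j\|=1$. Fix $L_1\in(L,L')$.

**A distribution over frequencies.** Consider the convex cone in $C(\mathbb T)$ generated by $A-\rho$ and the $S_k$. A strictly positive member must have a positive coefficient on $A-\rho$, since $S_k(1)<0$. It would therefore give a certificate. So the cone is disjoint from the open cone of strictly positive functions.

The Hahn–Banach and Riesz theorems now give a probability measure $\nu$ on $\mathbb T$ with

$$\int(A-\rho)\,d\nu\le0,\qquad I_k(\nu)\le L^2J_k(\nu)\quad(k\ge1),$$

where $I_k(\nu)=\int|z^k-1|^2d\nu$ and $J_k(\nu)=\int K_k|H|^2d\nu$.

**Adding a drift.** We seek a finite positive measure $\nu'$ with

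$$\nu'(\{1\})>0,\qquad\int(A-\rho)\,d\nu'<0,\qquad I_k(\nu')<L_1^2J_k(\nu')\quad(k\ge1).\tag{17}$$

Write $\delta_z$ for a unit point mass, and let $\nu_-$ be the restriction of $\nu$ to $\{A<\rho\}$.

If $\nu_-\ne0$, take $\nu'=\nu+\varepsilon\nu_-+\varepsilon'\delta_1$. Choose $\varepsilon>0$ with $(1+\varepsilon)L^2\le L_1^2$, and then $\varepsilon'>0$ small enough for the second condition in (17). The third follows from

$$I_k(\nu')\le(1+\varepsilon)I_k(\nu)\le L_1^2J_k(\nu)<L_1^2J_k(\nu').$$

If $\nu_-=0$, then $A=\rho$ on the support of $\nu$. Some $z$ in the support has $S_1(z)\le0$. There are two cases.

- If $z=1$, choose $z_-$ with $A(z_-)<\rho$. Then $\nu'=\delta_1+\varepsilon\delta_{z_-}$ satisfies (17) when $0<4\varepsilon<L^2\gamma^2$.
- If $z\ne1$, put $\lambda=-(z-1)/H(z)$. Then $0<|\lambda|\le L$ and $\Re(1/\lambda)=-\rho$. The game $f=\frac12\Re\lambda\,(x^2-y^2)-\Im\lambda\,xy$ has $g(\omega)=\lambda\omega$ in the coordinate $\omega=x+iy$. It belongs to $\mathcal G(L,\rho)$, and $\omega^j=z^j/\lambda$ satisfies (16). In this case we can skip the next step.

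**Constructing a cycle.** Normalize $\nu'$ to have mass one, and put $\eta_0=\nu'(\{1\})$. Choose $k_0$ with $L_1^2\eta_0\gamma^2k_0^2\ge4\pi^2$.

Approximate $\nu'-\eta_0\delta_1$ weakly by a measure $\sum_{l=1}^n\eta_l\delta_{z_l}$ of the same mass, supported on roots of unity other than $1$. We can preserve the second condition of (17), and the third for $k\le k_0$. Let $N$ be a large multiple of the orders of these roots, and set

$$z_0=\exp(2\pi i/N),\qquad\nu_N=\sum_{l=0}^n\eta_l\delta_{z_l}.$$

For large $N$, the same finitely many inequalities hold for $\nu_N$, and $|H(z_0)|\ge\gamma/2$. For $k_0<k\le N/2$,

$$K_k(z_0)=\frac{\sin^2(\pi k/N)}{\sin^2(\pi/N)}\ge\frac{4k^2}{\pi^2},\qquad\text{so}\qquad L_1^2J_k(\nu_N)\ge4\ge I_k(\nu_N).$$

Define $N$-periodic sequences in $\mathbb C^{n+1}\cong\mathbb R^{2n+2}$ by

$$v^j=\big(\sqrt{\eta_l}\,z_l^j\big)_{l=0}^n,\qquad u^j=\Big(-\sqrt{\eta_l}\,z_l^j\frac{H(z_l)}{z_l-1}\Big)_{l=0}^n.$$

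They satisfy $u^{j+1}-u^j=-\sum_kh_kv^{j-k}$ and $\|v^j\|=1$, as well as

$$\|v^j-v^{j-k}\|^2=I_k(\nu_N),\qquad\|u^j-u^{j-k}\|^2=J_k(\nu_N),\qquad\langle v^j,u^j\rangle=-\int A\,d\nu_N.$$

By periodicity, the $L_1$-Lipschitz bound holds for all pairs. The norm $\|u^j\|$ is independent of $j$ and tends to infinity with $N$. Meanwhile the dimension stays fixed, and $\int A\,d\nu_N$ tends to a limit below $\rho$. For large $N$, Lemma 1 therefore supplies a game in $\mathcal G(L',\rho)$ on which $(u^j,u^j)/\sqrt2$ satisfies (16).

**Starting from a zero buffer.** Assume $h_0\ne0$. Carry out the construction above with some $L''\in(L,L')$ in place of $L'$.

By Cayley–Hamilton, the buffer $\mu^m$ of the constructed trajectory can be reached from zero using $m$ artificial gradients $\tilde g^0,\dots,\tilde g^{m-1}$. Choose $\tilde\omega^0$ so that these steps end at $\omega^m$. Call the points visited $\tilde\omega^0,\dots,\tilde\omega^{m-1}$.

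Give the minimizing player an extra scalar $\xi$, and add $\lambda\xi^2/2$ to $f$. Let $\xi^j$ be its trajectory from $\xi^0=1$ and a zero buffer. For small $\lambda\in(0,L)$ we have $\xi^j\to0$. Indeed, the simple eigenvalue $1$ of the update moves to $1-\gamma\lambda+O(\lambda^2)$, and the others stay inside the disk.

Each $\xi^j$ is a polynomial in $\lambda$ of degree exactly $j$. We can thus choose $\lambda$ so that all $\xi^j$ are distinct and nonzero. For some $\varepsilon>0$, each $\xi^j$ with $j<m$ is then at distance at least $4\varepsilon$ from zero and from every other $\xi^i$.

For large $V$, write $p=(\omega,\xi)$ and $p^j=(\tilde\omega^j,V\xi^j)$. Add to the objective

$$\sum_{j<m}\theta\Big(\frac{\|p-p^j\|}{\varepsilon V}\Big)\langle d^j,p-p^j\rangle.$$

Here $d^j$ has zero $\xi$-component and makes the $\omega$-component of the joint gradient at $p^j$ equal to $\tilde g^j$. It does not depend on $V$.

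The correction has gradient $O(1)$ and Hessian $O(1/V)$, so the new joint gradient is $L'$-Lipschitz for large $V$. On the support of the correction, $|\xi|\ge2\varepsilon V$ and $\|p\|=O(V)$. There,

$$\langle g(p),p\rangle+\rho\|g(p)\|^2\ge\lambda\xi^2-O(V)>0.$$

Thus (1) is preserved and no stationary point is added.

Start at $p^0$ with a zero buffer. The trajectory visits $p^0,\dots,p^{m-1}$ and then avoids the support of the correction. From time $m$ on, its $\omega$-component follows (16), while its $\xi$-component tends to zero. Hence $\|g^j\|\to1$. ∎

### A.6 Theorem 2 Proof

Since $h_0>0$, Theorem 3 reduces the claim to showing that a certificate exists exactly when $L<L_\rho$.

Write $U=U_\rho$ and $T(t)=2(1-t)Q(t)-L^2D(t)$. Note that $T(1)<0$. By (10), a certificate is a function $W=\sum_kw_kK_k$, viewed as a function of $t$, such that $U+WT>0$ on $[-1,1]$. By (2), the inequality $L<L_\rho$ is equivalent to

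$$U(1)>0,\qquad U(1)T(t)>U(t)T(1)\quad\text{whenever }U(t)\le0.\tag{18}$$

**A certificate implies (18).** Evaluating at $t=1$ gives $U(1)>W(1)|T(1)|\ge0$. Since $K_k\le k^2=K_k(1)$, we have $0\le W(t)\le W(1)$. If $U(t)\le0$, then $W(t)T(t)>|U(t)|$. So $T(t)>0$, and

$$U(1)T(t)>|T(1)|\,W(t)T(t)>|T(1)|\,|U(t)|=U(t)T(1).$$

**Condition (18) implies a certificate with constant $W$.** The set $\{U\le0\}\subset[-1,1)$ is compact and contains a point with $U<0$. By (18), $T>0$ on this set. Let $w_*$ be the maximum of $-U/T$ there, attained at $t_1$. Then $0<w_*<U(1)/|T(1)|$ and $U(t_1)<0$.

The polynomial $F=U+w_*T$ vanishes at $t_1$, is nonnegative near $t_1$ within $[-1,1]$, and has $F(1)>0$. It has degree at most three, and its $t^3$ coefficient is $-8qw_*\le0$.

- If $t_1>-1$, then $F=(t-t_1)^2\ell(t)$, where $\ell$ is affine and nonincreasing with $\ell(1)>0$.
- If $t_1=-1$, then $F=(t+1)\ell(t)$, where $\ell$ is concave with $\ell(-1)\ge0$ and $\ell(1)>0$.

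In both cases, $F>0$ on $[-1,1]\setminus\{t_1\}$. Since $T(t_1)>0$, any $w_1$ slightly larger than $w_*$ gives $U+w_1T>0$ throughout $[-1,1]$. ∎

### A.7 Explicit Thresholds

**Formula (4).** Since $D$ is affine,

$$(1-t_0)D(t)-(t-t_0)D(1)=(1-t)D(t_0).\tag{19}$$

Also, $U_0$ is a positive multiple of $t-t_0$. For $\rho=0$, the ratio in (2) therefore equals $2(1-t_0)Q(t)/D(t_0)$. This gives (4).

**Corollary 1.** For $\alpha>0$ and $|\beta|<1$, we have $\gamma>0$. The sign of $\rho_{\max}$ is that of $-\Re[(1+\beta)(1-\bar\beta)^2]=\Delta$. At $|\beta|=1$ we have $\Delta=2b^2$, which proves the claim about phases.

By scaling, take $\alpha=1$, so that $c_0=1$ and $c_1=a$. The slope $a+q$ of $U_0$ is positive. Substitution gives

$$2(1-t_0)=\frac\Delta{a+q},\qquad D(t_0)=\frac{(1+a)b^2}{a+q}.$$

With $t_Q=a(1+q)/(2q)$, we also have

$$Q(t)=4q(t-t_Q)^2+\frac{(1-q)^2b^2}q,\qquad t_0-t_Q=\frac{b^2(1-q)}{2q(a+q)}>0.$$

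The minimum in (4) is thus attained at $\max(-1,t_Q)<t_0$. Using $Q(-1)=|1+\beta|^4$, we obtain the stated formula and $L_0<L_{\rm bil}$.

Next, define

$$L_{\rm eig}^2=\min_{-1\le t\le t_0}\frac{2(1-t)Q(t)}{D(t)}.$$

For $t<t_0$, this ratio strictly exceeds the ratio in (2), because $U_0(t)<0$. At $t_0$ it equals $L_{\rm bil}^2$. Hence $L_{\rm eig}>L_0$.

By (11), no $\lambda$ in the connected set $\{\Re\lambda\ge0,\ 0<|\lambda|<L_{\rm eig}\}$ gives a root on $\mathbb T$. Small positive $\lambda$ are stable, so the whole set is stable. ∎

**Formula (7).** Optimistic gradient is (LM) with nilpotent $\mathbf B$. Its function $H$ has the form in (9), with $a=q=0$ and $c_0=c_1+\gamma$. So (10) and Appendix A.6 apply, with $Q=1$ and $U_\rho(t)=c_1t-\gamma/2-\rho$.

If $\gamma\ge2(c_1-\rho)$, then $L_\rho=0$. Otherwise, apply (19) with the root of $U_\rho$ in place of $t_0$ to get

$$L_\rho^2=\frac{2(c_1-\rho)-\gamma}{c_1\big[2c_1(c_1-\rho)+\gamma(c_1-2\rho)\big]}.$$

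Rearranging shows that $L<L_\rho$ for $\gamma<\gamma_*$, and $L>L_\rho$ for $\gamma>\gamma_*$. ∎

**Corollary 2.** For non-real $\beta$, every real pair $(c_0,c_1)$ comes from a unique $\alpha\in\mathbb C$.

For (i), choose $c_1\in(\rho,1/L)$ and $c_0\in(c_1,c_1+\gamma_*)$. At $a=q=0$, the preceding argument provides $w_1$ with $U_\rho+w_1T>0$ on $[-1,1]$. Keep $c_0$, $c_1$ and $w_1$ fixed. By continuity, the inequality persists for small $|\beta|>0$ at the given phase. It implies $A(1)>\rho$, and $c_0>c_1$ implies $\gamma>0$. So the resulting pair is admissible and $L<L_\rho$.

For (ii), take $c_0=1$ and let $c_1$ increase to one. Then $U_0(1)\to|1-\beta|^2>0$, so the pair is eventually admissible. Since $a>0$ and $0<q<1$,

$$t_0\to\frac{2a}{1+q}<\frac{a(1+q)}{2q}=t_Q.$$

For $c_1$ close to one, $Q$ is therefore decreasing on $[-1,t_0]$, and (4) gives $L_0=L_{\rm bil}$. ∎
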